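# A short proof of the combinatorial 2-approximation for weighted completion times in a concurrent open shop

Claude

*Autonomous unpublished manuscript*

## Abstract

Mastrolilli, Queyranne, Schulz, Svensson and Uhan gave a combinatorial algorithm for minimizing the sum of weighted completion times of $n$ jobs, all available at time zero, in a concurrent open shop. They established its performance guarantee of $2-2/(n+1)$ by linear programming duality. We prove the same guarantee, for the same algorithm with arbitrary tie-breaking, by observing that one quantity never increases during a run. The argument is in the spirit of the local ratio technique. It needs no linear program and no outside result other than the Cauchy–Schwarz inequality. We also show that the guarantee is tight already for two machines, if ties are broken unfavorably.

## 1 Introduction

A *concurrent open shop* consists of machines $M=\{1,\dots,m\}$ and jobs $N=\{1,\dots,n\}$, all available at time zero. Job $j$ has a weight $w_j\ge 0$ and needs $p_{ij}\ge 0$ units of work from machine $i$. A machine serves one job at a time, but several machines may serve the same job at once. The completion time $C_j$ is the time at which all work on job $j$ is done. The problem of minimizing $\sum_{j\in N}w_jC_j$ is denoted by $\mathrm{PD}\,||\sum w_jC_j$. In a *permutation schedule*, all machines follow one common order of the jobs without idle time.

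Chen and Hall [5], Garg et al. [6], and Leung et al. [7] obtained 2-approximation algorithms for this problem by solving a linear program. Mastrolilli et al. [8, Theorem 3.3] then achieved the factor $2-2/(n+1)$ with a combinatorial algorithm that takes $O(n(m+n))$ elementary operations. Sachdeva and Saket [12] later showed that no constant factor below 2 is attainable in polynomial time, unless $\mathrm P=\mathrm{NP}$. The algorithm has since been adapted to coflow scheduling, again with primal-dual analyses [1, 2], and used as a subroutine in cluster scheduling [10]. To our knowledge, the analysis in [8] has remained the simplest proof of its guarantee.

The proof given here draws on two sources. The first is the local ratio technique of Bar-Yehuda and Even [3], which bounds the approximation ratio separately for each piece subtracted from the weights. Bar-Yehuda and Rawitz [4] showed that this technique corresponds to the primal-dual method, and Mestre [9] applied it to a completion time objective in data migration. The second source is [8] itself, whose estimates go back to Wolsey [14], Queyranne [11], and Schulz [13]. Neither the technique nor these estimates are new. Our contribution is a shorter route to the theorem: once the algorithm is compared directly with a schedule, one iteration at a time, the estimates can be derived in a single line and the rest of the earlier analysis becomes unnecessary.

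In Section 2, we state the algorithm and give the complete proof. In Section 3, which the proof does not depend on, we compare it with the original and give a tight example on two machines. We do not treat the other results of [8], on integrality gaps and hardness of approximation.

## 2 The algorithm and its performance guarantee

The algorithm of [8] fills the positions of a permutation schedule from last to first. In each iteration, it finds the machine most heavily loaded by the remaining jobs. It then lowers the weights of these jobs, in proportion to their processing times on that machine, until one weight reaches zero. That job takes the last free position.

As in [8], we assume that every job needs positive work on some machine. Any other jobs can be placed first, where they cost nothing and delay nothing. Setting them aside does not increase $2-2/(n+1)$.

**Algorithm 2.1** (Mastrolilli et al. [8]).

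*Input:* an instance of $\mathrm{PD}\,||\sum w_jC_j$.

*Output:* a permutation schedule $(\sigma(1),\dots,\sigma(n))$.

1. Set $J\leftarrow N$, $\bar w_j\leftarrow w_j$ for $j\in N$, and $L_i\leftarrow\sum_{j\in N}p_{ij}$ for $i\in M$.

2. For $k=n,n-1,\dots,1$:

   a. Choose a machine $\mu$ with the largest load $L_\mu$.

   b. Let $\theta$ be the minimum of $\bar w_j/p_{\mu j}$ over all $j\in J$ with $p_{\mu j}>0$, and let $\sigma(k)$ be a job attaining it.

   c. Set $\bar w_j\leftarrow\bar w_j-\theta p_{\mu j}$ for $j\in J$.

   d. Delete $\sigma(k)$ from $J$, and set $L_i\leftarrow L_i-p_{i,\sigma(k)}$ for $i\in M$.

Ties may be resolved in any way. Our assumption gives $L_\mu>0$, so Step 2b is well defined. By the choice of $\theta$, Step 2c keeps all weights nonnegative and makes $\bar w_{\sigma(k)}$ zero. In particular, $\theta\ge0$ in every iteration.

**Theorem 2.2** (Mastrolilli et al. [8]). *Algorithm 2.1 has performance guarantee $2-\frac{2}{n+1}$ for $\mathrm{PD}\,||\sum w_jC_j$, and takes $O(n(m+n))$ elementary operations.*

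*Proof.* Let $\rho=2-\frac2{n+1}=\frac{2n}{n+1}$. Fix a run of the algorithm, and let $C_j$ be the completion times in its output. Let $C_j^*$ be the completion times in any feasible schedule, and renumber the jobs so that $C_1^*\le\dots\le C_n^*$. We claim that, as $J$ and $\bar w$ change during the run, the quantity
$$
\Phi=\sum_{j\in J}\bar w_j\,(\rho C_j^*-C_j)
$$
never increases. Since $J$ is empty at the end, it follows that $\Phi\ge0$ at the start. This is the desired bound $\sum_{j\in N} w_jC_j\le\rho\sum_{j\in N} w_jC_j^*$.

Consider an iteration just before Step 2c, and let all summation indices range over the current set $J$. Write $q_j=p_{\mu j}$ and $L=L_\mu=\sum_j q_j$. For every $j\in J$:

- $C_j\le L$, because the jobs of $J$ come first in the output and load no machine by more than $L$;
- $C_j^*\ge\sum_{l\le j}q_l$, because in the other schedule machine $\mu$ has finished all jobs $l\le j$ by time $C_j^*$.

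The Cauchy–Schwarz inequality gives $\sum_j q_j^2\ge L^2/n$, and so
$$
\rho\sum_j q_jC_j^*\;\ge\;\rho\sum_j\sum_{l\le j}q_jq_l\;=\;\frac{n}{n+1}\Big(L^2+\sum_j q_j^2\Big)\;\ge\;L^2\;\ge\;\sum_j q_jC_j. \tag{1}
$$
Step 2c subtracts $\theta\sum_j q_j(\rho C_j^*-C_j)$ from $\Phi$, and this amount is nonnegative by (1). Step 2d deletes a term of $\Phi$ that equals zero. This proves the claim.

Step 1 takes $O(mn)$ operations, and each of the $n$ iterations takes $O(m+n)$. ∎

## 3 Relation to the primal-dual analysis

### 3.1 Steps that are no longer needed

The proof in [8] has the following parts.

1. It introduces a linear programming relaxation with exponentially many constraints, whose validity is quoted from [11, 14], and forms its dual.
2. It defines a dual solution from the history of the run, and verifies feasibility through a closed formula for the adjusted weights.
3. It determines the completion times of the output exactly, and notes that they are nondecreasing along $\sigma$.
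4. It bounds the objective by a nine-step chain that uses an exchange of summations, a lemma quoted from [13], and weak duality.

The proof of Theorem 2.2 has no relaxation, dual solution, or appeal to duality, and it never looks at more than one iteration. Part 3 is replaced by the bound $C_j\le L$. What is needed of the two quoted results is proved in (1).

The analysis in [8] also bounds the cost of the output against the value of the relaxation, and this conclusion is not lost. The constraints of that relaxation, on a vector $x\in\mathbb R^N$, are
$$
\sum_{j\in S}p_{ij}x_j\;\ge\;\frac12\Big(\sum_{j\in S}p_{ij}\Big)^2+\frac12\sum_{j\in S}p_{ij}^2\qquad\text{for all } i\in M,\ S\subseteq N. \tag{2}
$$
Replace $C^*$ in the definition of $\Phi$ by any $x$ satisfying (2). The constraint for $i=\mu$ and $S=J$ says that the first expression in (1) is at least the third. The rest of the proof is unchanged, and yields $\sum_{j\in N} w_jC_j\le\rho\sum_{j\in N} w_jx_j$.

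### 3.2 Tightness on two machines

The only numerical fact behind (1) is that
$$
\Big(\sum_{j=1}^n q_j\Big)^2\le\frac{2n}{n+1}\sum_{1\le l\le j\le n}q_jq_l\qquad\text{for all } q_1,\dots,q_n\ge0. \tag{3}
$$
The next example shows that (3) is itself a limiting case of Theorem 2.2, so every proof of the theorem also proves (3). The example also shows that the guarantee is tight for $m=2$. It is modeled on [8, Example 3.4], which uses $m=n$ machines.

**Example 3.1.** Let $n\ge2$, let $q_1,\dots,q_n$ be positive with sum $L$, and let $0<\epsilon\le\min_j q_j$. Take two machines, and set
$$
w_j=p_{1j}=q_j\quad(j\in N),\qquad p_{21}=L-(n-1)\epsilon,\qquad p_{2j}=\epsilon\quad(j\ge2).
$$
All processing times are positive, and both machines have load $L$.

Suppose that the first iteration chooses machine 1. All ratios in Step 2b then equal 1, and in every later iteration they all equal 0. If the job of highest index is always chosen, the output is $(1,\dots,n)$. No job in this schedule completes before time $p_{21}$, so its cost is at least $L(L-(n-1)\epsilon)$.

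In the schedule $(n,\dots,1)$, job $j$ finishes at time $q_j+\dots+q_n$ on machine 1, and no later on machine 2. This schedule therefore costs $\sum_{1\le l\le j\le n}q_jq_l$.

Applying Theorem 2.2 and letting $\epsilon\to0$ gives (3) for positive $q_j$, and by continuity for nonnegative $q_j$. When all $q_j$ equal 1, the ratio of the two costs is at least
$$
\frac{n\,(n-(n-1)\epsilon)}{n(n+1)/2},
$$
which tends to $2-2/(n+1)$ as $\epsilon\to0$.

## 4 Conclusion

We gave a self-contained proof that the algorithm of Mastrolilli et al. has performance guarantee $2-2/(n+1)$ for $\mathrm{PD}\,||\sum w_jC_j$. The proof consists of one monotone quantity and one line of inequalities. It also recovers their bound against the completion time relaxation, and the one numerical inequality that it uses is already forced by instances with two machines.
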